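# A Sharp Threshold for Computing Influence Contributions by Deterministic Scans of a Cascade Log

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Influence contribution allocation divides the result of an advertising campaign among the $k$ influencers who started it. Zhu, Tang, Tang, and Chen solve this problem by one deterministic sweep under the linear threshold model, and by sampling under the independent cascade (IC) model. We determine the worst-case accuracy attainable under the IC model by small-memory deterministic algorithms that scan the campaign log forward or backward in time.

With error measured as Euclidean distance between share vectors, the threshold is $r_k=\frac12\sqrt{1-1/k}$. Averaging a linear recursion with the uniform allocation attains $r_k$ in one pass, keeping $O(w)$ numbers when at most $w$ users are activated per round. For fixed $k$, any constant improvement requires the product of passes and memory to be at least $2^{(1-\kappa)w}$, for every constant $\kappa>0$, on networks with $2^{O(w)}$ nodes. The base 2 is optimal. On the same networks, one randomized pass achieves any constant error with $O(w^2)$ bits. The lower bound needs no complexity assumption, and it holds even if the network is known in advance.

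## 1 INTRODUCTION

After a campaign, a social network provider knows which users engaged and when, but not who persuaded whom. Zhu et al. [16] define an influencer's contribution as her expected credit given this observation, and call its computation *influence contribution allocation* (ICA). Under the linear threshold (LT) model, they pass one number per user backward in time and obtain the exact answer. Under the IC model, they repeatedly sample cascades forward in time and obtain an approximation that may fail with small probability. Since the result determines payments, it is natural to ask *how much accuracy a deterministic sweep can guarantee under the IC model.*

A small example shows the difficulty. Suppose that influencer $s'$ reaches every user, and that influencer $s$ reaches each of two simultaneously activated users with probability $1/2$. Ties are split equally, so $s$ earns $1/4$ from each. Let both users activate a common follower with certainty. Then $s$ earns $1/4$ from the follower if the two events coincide, and $3/8$ if they are independent. The users' individual shares therefore do not determine the follower's. One might hope to approach the correct answer by tracking some correlations as well, or by sweeping several times. We show that, in the worst case, this does not work at any moderate cost.

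Let $w$ bound the number of users activated in one round, and let $L$ bound the number of rounds. Our contributions are as follows.

- We give a deterministic linear-time algorithm for the IC model with error at most $r_k=\frac12\sqrt{1-1/k}$ (Theorem 4.1). With two influencers, each share is within $1/4$ of its true value.
- For fixed $k$, we prove that a deterministic scan which improves on $r_k$ by a constant on every observation needs passes $\times$ memory at least $2^{(1-\kappa)w}$, for any constant $\kappa>0$. For wide logs, with $w\ge4\log L$, it needs $wL^{\Omega(1)}$ (Theorem 5.1).
- We extend both bounds to constant-factor relative approximation, to randomized scans that never err, and to scans that verify a supplied certificate.
- We show that both bounds have the right form. Up to logarithmic factors, one deterministic pass achieves any constant error with $O(w2^w)$ bits, or with $O(w^2L^2)$ bits (Proposition 4.2).

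**Applications.** The lower bound covers every deterministic method that carries a small summary between consecutive rounds and makes few sweeps, whatever the summary contains. It also limits auditing: the provider cannot always annotate the log so that such a method can verify an accurate allocation. These statements concern worst-case observations read in time order. They do not exclude deterministic polynomial-time algorithms with unrestricted access to the log.

**Organization.** Section 2 defines the problem and the model. Section 3 gives a geometric property of contributions, and Section 4 presents the algorithms. Section 5 proves the lower bound. Section 6 discusses related work, and Section 7 concludes.

## 2 PRELIMINARIES AND PROBLEM DEFINITION

### 2.1 Influence Contribution

Let $G$ be a directed network with $N$ nodes and edge probabilities $p_{u,v}$, and let $S$ be a set of $k\ge2$ influencers. In the IC model [10], $S$ is activated in round 0. A node $u$ activated in round $j$ independently activates each inactive out-neighbor $v$ in round $j+1$ with probability $p_{u,v}$.

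An *observation* lists the sets $V_0=S,V_1,\dots,V_L$ activated in each round. We consider observations of positive probability with $n\ge1$ activated non-influencers. The *width* of an observation is $\max_j|V_j|$. Its *cascade graph* $D$ consists of the edges from $V_{j-1}$ to $V_j$, for all $j$. Write $I_v$ for the parents of $v$ in $D$.

We use the following description of the posterior [16, Propositions 3.4 and 3.5]. Independently for each activated non-influencer $v$, its incoming edges in $D$ are *live* independently with probabilities $p_{u,v}$, conditioned on at least one being live. The conditioning event has probability $\beta_v=1-\prod_{u\in I_v}(1-p_{u,v})$.

For such a realization $\omega$, let $S_\omega(v)$ be the set of influencers with a live path to $v$. For nonempty $U\subseteq S$, let $y_U\in\mathbb R^S$ be the uniform probability vector on $U$, and put $e_s=y_{\{s\}}$. The ICA solution is
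$$\psi=\mathbb E_\omega\Big[\sum_{v\in V_1\cup\dots\cup V_L}y_{S_\omega(v)}\Big].$$

**Definition 2.1.** The *error* of an estimate $\tilde\psi$ is $\|\tilde\psi-\psi\|/n$, where $\|\cdot\|$ is the Euclidean norm.

By the bias–variance decomposition, error $\varepsilon$ means that the average mean-squared-error, which is the objective of [16], exceeds its minimum by exactly $\varepsilon^2n^2/k$. Logarithms are to base 2 unless written $\ln$.

### 2.2 Scan Algorithms

The *log* has one record per round. Record $j$ lists $V_j$ and the edges of $D$ entering $V_j$, with their probabilities.

**Definition 2.2.** A *$(P,M)$-scan* makes $P$ passes over the log, each in a prescribed direction, forward or backward. It keeps a state of $M$ bits between records and between passes. Its next state is an arbitrary function of the current state, the record, the round number, and the pass number. Its output is a function of the final state. All these functions may depend on $G$ and $S$.

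Thus preprocessing of the network and computation within a round are free. A randomized scan may also flip coins. Our lower bound applies to the following generalization of deterministic scans.

**Definition 2.3.** In an *errorless* scan, each record carries an arbitrary auxiliary string, visible whenever that record is read, and the scan may abort. For every observation, some choice of strings must give a run that does not abort. The scan has error at most $\varepsilon$ if every non-aborting run on every observation does.

A deterministic scan ignores the strings. They can also represent a certificate, or the coins of an algorithm that may give up but never answers inaccurately.

## 3 PROPERTY OF INFLUENCE CONTRIBUTION

### 3.1 The First-Edge Forest

Fix an order $v_1,v_2,\dots$ on each $I_v$. The first live edge into $v$ is $(v_i,v)$ with probability
$$q_{v_i,v}=\frac{p_{v_i,v}}{\beta_v}\prod_{h<i}(1-p_{v_h,v}).$$
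Zhu et al. use this distribution in their IC sampler. We insert it into their LT recursion, defining
$$x(u)=\sum_{v:\,u\in I_v}q_{u,v}\,(1+x(v)).\tag{1}$$
For $s\in S$, let $K_s$ be the convex hull of $\{y_U: s\in U\subseteq S\}$.

**Proposition 3.1.** *We have $\sum_{s\in S}x(s)=n$ and $\psi\in\sum_{s\in S}x(s)K_s$.*

*Proof.* The first live edges form a forest rooted in $S$. The descendants of $v$ are determined by later rounds, so they are independent of the edge chosen by $v$. By backward induction, $x(u)$ is the expected number of proper descendants of $u$. This gives the first claim.

If $v$ has root $s$, then $s\in S_\omega(v)$, so $y_{S_\omega(v)}\in K_s$. Group the terms of $\psi$ by root. The group of $s$ has total weight $x(s)$, and the second claim follows by convexity. □

### 3.2 An Enclosing Ball

Note that $\|e_s-y_S\|=\sqrt{1-1/k}=2r_k$.

**Lemma 3.2.** *$K_s$ lies in the ball of radius $r_k$ centered at $(e_s+y_S)/2$.*

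*Proof.* For every $U\ni s$,
$$\langle y_U-e_s,\ y_U-y_S\rangle=\frac1{|U|}-\frac1k-\frac1{|U|}+\frac1k=0.$$
Hence $y_U$ lies on the sphere whose diameter joins $e_s$ and $y_S$. □

## 4 EFFICIENT COMPUTATION

### 4.1 Attaining the Threshold

Our algorithm evaluates (1) from the last round to the first and returns
$$\hat\psi(s)=\frac12\Big(x(s)+\frac nk\Big).\tag{2}$$

**Theorem 4.1.** *For every IC network and observation, $\hat\psi$ has error at most $r_k$, and it is computed with a number of arithmetic operations linear in the size of $D$. On logs of width at most $w$, a deterministic $(1,O(w\log N))$-scan has error at most $r_k+1/N$.*

*Proof.* By Proposition 3.1, $\psi=\sum_s x(s)z_s$ with $z_s\in K_s$, while $\hat\psi=\sum_sx(s)(e_s+y_S)/2$. Lemma 3.2 and the triangle inequality give $\|\hat\psi-\psi\|\le nr_k$.

The weights $q_{u,v}$ are obtained from running products, and (1) uses each edge once. A backward scan keeps a node count, together with the names and values of at most $w$ nodes. Round each value down to a multiple of $N^{-2}$. Since $\sum_uq_{u,v}=1$, propagation does not increase the total rounding loss, which is therefore at most $1/N$. □

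The uniform baseline of [16] has worst-case error $2r_k$. Rule (2) thus divides its worst-case excess mean-squared-error by four.

### 4.2 Going Below the Threshold

The following bounds use standard techniques. They serve to show what the lower bound must look like.

**Proposition 4.2.** *Let $0<\varepsilon<1$. On logs of width at most $w$ with at most $L$ rounds, one pass suffices for:*

1. *error at most $1/N$, deterministically, with $O(2^w(w+\log N))$ bits;*
2. *error at most $\varepsilon$, deterministically, with $O(\varepsilon^{-2}w^2L^2\log k+w\log N)$ bits;*
3. *expected squared error at most $\varepsilon^2$, using randomness, with $O(\varepsilon^{-2}w\log k+w\log N)$ bits.*

*Proof.* For nonempty $Y\subseteq V_j$, put $S_\omega(Y)=\bigcup_{v\in Y}S_\omega(v)$ and $h(Y)=\mathbb E[y_{S_\omega(Y)}]$. Define the *value* of a measure $\mu$ on such sets as $\sum_Y\mu(Y)h(Y)$.

Scan backward, starting from the zero measure. At record $j\ge1$, add unit mass to $\{v\}$ for each $v\in V_j$. Then distribute the mass of each $Y$ according to the law of its set of live parents. This second step preserves the value, because the edges entering round $j$ are independent of the earlier ones. The final measure is on subsets of $S$, where $h(Y)=y_Y$, and its value is $\psi$.

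For (1), round each mass down to a multiple of $2^{-w}N^{-2}$ after each record. Each record changes the value by at most $N^{-2}$.

For (2), replace the measure after each record by $m$ equally weighted sets with the same total mass. To choose the sets, consider a ranking $\pi$ of $S$ and a labeling $\varphi$ of the current nodes by influencers. Let $f_{\pi,\varphi}(Y)=e_s$, where $s$ is the first element of $\varphi(Y)$ under $\pi$. There are at most $k^{2w}$ such functions. The function $h$ is an average of them: choose $\pi$ uniformly, sample $\omega$, and label $v$ by the first element of $S_\omega(v)$.

Draw $m$ independent sets from the normalized measure. The empirical mean of a fixed $f_{\pi,\varphi}$ has expected distance at most $m^{-1/2}$ from its true mean. By the bounded differences inequality, this distance exceeds $m^{-1/2}+t$ with probability at most $e^{-mt^2}$. A union bound shows that, for $m=O(\varepsilon^{-2}wL^2\log k)$, some choice of sets is accurate to $\varepsilon/L$ for all the functions. The scan finds one by exhaustive search and stores it in $mw$ bits. Each replacement changes the value by at most $n\varepsilon/L$.

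For (3), run $\lceil\varepsilon^{-2}\rceil$ independent trials in one forward pass. A trial draws $\pi$, samples the live edges, and labels each node by the first label among its live parents, with each influencer labeling itself. Its vector of label counts over the non-influencers has mean $\psi$ and norm at most $n$. Output the average, accumulated in $k$ shared counters. □

## 5 LOWER BOUND

**Theorem 5.1.** *Fix $k\ge2$, $\gamma\in(0,r_k)$, and $\kappa\in(0,1)$. There are constants $C,c>0$ for which the following hold under the IC model with $k$ influencers.*

1. *For every sufficiently large $w$, there is a network with at most $2^{Cw}$ nodes, all of whose observations have width at most $w$, on which every errorless $(P,M)$-scan with error at most $r_k-\gamma$ satisfies $PM\ge2^{(1-\kappa)w}$.*
2. *For every sufficiently large $L$ and every $w\ge4\log L$, there is a network, all of whose observations have width at most $w$ and at most $L$ rounds, on which every such scan satisfies $PM\ge wL^c$.*

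In part 1 we have $\log N=O(w)$. So $O(w^2)$ bits suffice for Theorem 4.1 and for any constant randomized error, while $O(w2^w)$ bits give an almost exact deterministic answer.

Splitting the log between two parties cannot prove this theorem. The party holding the later part can compress its measure just once, as in Proposition 4.2(2), and send $O(w^2)$ bits for any constant error. The proof must therefore accumulate small losses across many cuts. We build a narrow *comparator*, whose transmission probability depends slightly on whether two exponentially long strings are equal. We then combine many comparators into a *switch* that amplifies the difference, and show that a small scan can be fooled at all comparators simultaneously.

### 5.1 Modules

Our networks are layered, with $S$ in layer 0 and edges only between consecutive layers. An activated node's round is its layer. Let $d$ be large, let $g\ge1$, and put
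$$\ell=\Big\lfloor\tfrac12\tbinom d{\lfloor d/2\rfloor}\Big\rfloor=\Omega(2^d/d).$$

A *lane* is a path of probability-1 edges. Every influencer starts a lane, its *backbone*, which receives no other edges. Fix an influencer $o$, called the *owner*. To *open* a lane is to start it with a probability-1 edge from $o$'s backbone. We use two special kinds of node, both with probability-1 outgoing edges.

- A *relay* with parameter $\lambda$ has an edge of probability $\lambda$ from its source and an edge of probability 1 from $o$'s backbone.
- A *selector* has an edge of probability $1/(2\ell-1)$ from its source and an edge of probability $1/2$ from $o$'s backbone.

All nodes other than selectors will be activated with certainty. An observation thus amounts to a set of activated selectors, and every such set is possible. Given the observation, the source edges of relays and activated selectors are independent. A relay's source edge is live with probability $\lambda$. A selector has $\beta_v=\ell/(2\ell-1)$, so its source edge is live with probability $1/\ell$.

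A *module* occupies an interval of layers through which an input lane and an output lane run. From outside, its internal nodes receive edges only from the input lane and $o$'s backbone, and they send edges only to the output lane. It *conducts* if a live path leads through it from the input lane to the output lane. Its *length* is its number of layers, and its *width* is the largest number of internal nodes in a layer. A single relay is a module.

Modules are composed by placing them in consecutive intervals.

- In a *parallel* composition, they share their input and output lanes. The result conducts if and only if some component does. The maximum width is unchanged.
- In a *series* composition, consecutive components are joined by a newly opened lane that spans their two intervals. The result conducts if and only if all components do. The maximum width grows by at most 2.

In both cases, lengths add and the components conduct independently.

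### 5.2 The Comparator

Choose distinct sets $X_1,\dots,X_{2\ell}\subseteq[d]$ of size $\lfloor d/2\rfloor$. A comparator has $g$ *tracks* side by side. Each track opens $d$ bus lanes and one sink lane, and has two halves.

- **Left half.** For $i=1,\dots,2\ell$ in turn, place a selector whose source is the input lane, with edges to the bus lanes in $X_i$.
- **Right half.** For $i=1,\dots,2\ell$ in turn, place a node with probability-1 edges from the bus lanes outside $X_i$. Make it the source of a selector with an edge to the sink lane. Finish with a relay of parameter $1/g$ from the sink lane to the output lane.

Each step takes four layers and contains both endpoints of its edges. The comparator has length $O(\ell)$ and width at most $g(d+2)$.

A *word* is a $g$-tuple of $\ell$-subsets of $[2\ell]$. We say that the comparator has *input* $(A,B)$, for words $A$ and $B$, if the activated selectors of track $j$ are $A_j$ on the left and $B_j$ on the right. The word $A$ affects only the records of the left half, and $B$ affects only those of the right half. The input is *low* if $A=B$, and *high* if the words differ on at least $g/2$ tracks.

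**Lemma 5.2.** *Let $\xi=1/(256\ell^2)$. For large $d$ and all $g$, there is $\theta\in[1/4,1]$ such that the comparator conducts with probability at most $\theta-\xi$ on low inputs and at least $\theta+\xi$ on high inputs.*

*Proof.* Left selector $i$ is connected to the source of right selector $i'$ exactly when $X_i\not\subseteq X_{i'}$, that is, when $i\ne i'$. On track $j$, consider the two sets of indices whose source edges are live. The input lane reaches the sink exactly when both sets are nonempty and they are not the same singleton. This has probability
$$\rho_j=\big(1-(1-1/\ell)^\ell\big)^2-|A_j\cap B_j|\,\eta,\qquad \eta=\frac{(1-1/\ell)^{2\ell-2}}{\ell^2}\ge\frac1{8\ell^2}.$$
Let $\rho_0$ be its value when $A_j=B_j$. As $\ell$ grows, $\rho_0\to(1-1/e)^2$, so $\rho_0\in[1/3,1/2]$ for large $d$. If $A_j\ne B_j$, then $\rho_j\ge\rho_0+\eta$.

The comparator fails to conduct with probability $\prod_j(1-\rho_j/g)$. On low inputs it therefore conducts with probability
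$$\rho^-=1-(1-\rho_0/g)^g\in[1-e^{-\rho_0},\rho_0]\subseteq[1/4,1/2].$$
Since $1-(\rho_0+\eta)/g\le(1-\rho_0/g)(1-\eta/g)$, on high inputs it fails with probability at most
$$(1-\rho^-)(1-\eta/g)^{g/2}\le(1-\rho^-)(1-\eta/4).$$
It then conducts with probability at least $\rho^-+\eta/8\ge\rho^-+4\xi$. Take $\theta$ to be a multiple of $\xi$ in $[\rho^-+\xi,\rho^-+3\xi]$. □

### 5.3 The Switch

We now apply series–parallel amplification [11, 15]. Using a large constant fan-in keeps the added width small compared with $d$.

**Lemma 5.3.** *Fix $\gamma',\kappa\in(0,1]$. For large $d$ and all $g$, there is a module, built from comparators and relays, that conducts with probability at most $\gamma'$ if all its comparators are low, and at least $1-\gamma'$ if all are high. It has length $2^{O(d)}$ and width at most $g(d+2)+\kappa d+O(1)$. The implied constants depend only on $\gamma'$ and $\kappa$.*

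*Proof.* Say that a module has *margin* $t$ if it conducts with probability at most $1/4-t$ in the low case and at least $1/4+t$ in the high case. Let $H_0$ be a comparator in series with a relay of parameter $1/(4\theta)$. By Lemma 5.2, it has margin $\xi/4$.

Choose a constant integer $a\ge6$ with $8/\log(a/3)\le\kappa$. Put $b=4^a$ and $\lambda=\frac14\big(1-(1-1/b)^b\big)^{-1}\in[1/4,1]$. To form $H_{i+1}$, put $a$ copies of $H_i$ in series, put $b$ such chains in parallel, and append in series a relay of parameter $\lambda$. The conduction probability is monotone in those of the copies. When these all equal $\rho$, it is
$$F(\rho)=\lambda\big(1-(1-\rho^a)^b\big).$$
We have $F(1/4)=1/4$ and
$$F'(1/4)=4\lambda a(1-1/b)^{b-1}\ge a/e>a/3.$$
So there is a constant $t_0\in(0,1/4)$ such that one step turns any margin $t\le t_0$ into margin $at/3$. Since $4t_0/\xi\le2^{2d+8}$, some $H_h$ with
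$$h\le\frac{2d+8}{\log(a/3)}+1$$
has margin $t_0$. Each step multiplies the length by at most a constant and adds at most 4 to the width. The total added width is at most $\kappa d+O(1)$.

Finally, put $a'$ copies of $H_h$ in series and $4^{a'}$ such chains in parallel. The conduction probability is at most $(1-4t_0)^{a'}$ in the low case and at least $1-\exp(-(1+4t_0)^{a'})$ in the high case. A large enough constant $a'$ completes the proof. □

### 5.4 Indistinguishable Campaigns

**Proposition 5.4.** *Fix $k\ge2$, $\gamma,\kappa\in(0,1]$, and a list $o_1,\dots,o_R\in S$. There is a constant $C_0\ge1$ such that, for large $d$ and all $g$, some network with at most $2^{C_0d}$ layers, each of size at most $g(d+2)+\kappa d+C_0$, has the following property.*

*For every errorless scan with $PM<g\ell/8$, there are a number $n$ and an output $z$ such that, for every choice of sets $U_i\subseteq S$ with $o_i\in U_i$, some observation with $n$ activated non-influencers admits a run with output $z$ and satisfies*
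$$\Big\|\frac\psi n-\frac1R\sum_{i=1}^Ry_{U_i}\Big\|\le\gamma.\tag{3}$$

*Proof.* **The network.** For each $i\in[R]$, open a *payout lane* from the backbone of $o_i$. Then, for each $i$ and each $s\ne o_i$ in turn, place a switch from Lemma 5.3 with owner $o_i$ and $\gamma'=\gamma/(4Rk)$. Its input lane is the backbone of $s$, and its output lane is payout lane $i$.

End the backbones after the last switch, and let $n_0\le g\,2^{O(d)}$ be the number of nodes so far. Split each payout lane into $g$ lanes, and continue these for $\lceil4n_0/(\gamma g)\rceil$ layers. Call this part the *tail*. The size bounds hold once $d\ge R$.

In every observation, the tail contains at least a $1-\gamma/4$ fraction of the activated non-influencers. A tail node descending from payout lane $i$ is reached by $o_i$. It is reached by $s\ne o_i$ exactly when switch $(i,s)$ conducts.

**A code.** Let $Q=\binom{2\ell}\ell\ge2^\ell$. Greedily choose a set $\mathcal C$ of words, any two of which differ on at least $g/2$ tracks. Each chosen word excludes at most $2^gQ^{g/2}$ of the $Q^g$ words. For $\ell\ge8$, this gives
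$$|\mathcal C|\ge2^{g(\ell/2-1)}\ge2^{3g\ell/8}>2^{3PM}.$$

**Fooling one comparator.** The *transcript* of a run at a boundary between two records is the list of the $P$ states that cross it. A block of records *fits* a pair of transcripts at its ends if, for some auxiliary strings on the block, the following holds in every pass: entering with the prescribed state, the scan does not abort and leaves with the prescribed state.

Fix a comparator. Let $\tau=(\tau_0,\tau_1,\tau_2)$ be a triple of transcripts at its start, between its halves, and at its end. Let $Z(\tau)$ be the set of $A\in\mathcal C$ such that the left half with word $A$ fits $(\tau_0,\tau_1)$ and the right half with word $A$ fits $(\tau_1,\tau_2)$.

There are only $2^{3PM}<|\mathcal C|$ triples. Hence some $A^*\in\mathcal C$ is not the sole element of any $Z(\tau)$. This word depends only on the scan and the comparator, and not on the rest of the observation.

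**Fooling all comparators.** Give every comparator the input $(A^*,A^*)$, using its own word $A^*$. Take a non-aborting run on this observation, with output $z$. If $\tau$ is the triple of this run at a comparator, then $A^*\in Z(\tau)$. So $Z(\tau)$ contains a second word $B^*$, and the input $(A^*,B^*)$ is high.

Now change any collection of comparators from $(A^*,A^*)$ to $(A^*,B^*)$. On each changed right half, use the auxiliary strings that make it fit $(\tau_1,\tau_2)$. By induction along the run, every state outside the changed halves stays the same. The output is still $z$. The number $n$ is also unchanged, because all words activate equally many selectors.

Given the sets $U_i$, change exactly the comparators of the switches $(i,s)$ with $s\in U_i\setminus\{o_i\}$. With probability at least $1-\gamma/4$, exactly these switches conduct. In that event, the average of $y_{S_\omega(v)}$ over the tail is $\frac1R\sum_iy_{U_i}$. Any two probability vectors are within distance 2. The exceptional event and the nodes outside the tail therefore each contribute at most $\gamma/2$ to (3). □

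*Proof of Theorem 5.1.* Apply Proposition 5.4 with $R=1$ and accuracy $\gamma/2$. Suppose that $PM<g\ell/8$. The choices $U_1=\{o_1\}$ and $U_1=S$ give two observations with the same $n$ and a common output. Their vectors $\psi/n$ are at distance at least $2r_k-\gamma$, so the error on one of them is at least $r_k-\gamma/2$. Hence error at most $r_k-\gamma$ forces
$$PM\ge g\ell/8=\Omega(g2^d/d).$$

For part 1, use $g=1$, the parameter $\kappa/2$, and $d=\lfloor(w-C_0-2)/(1+\kappa/2)\rfloor$. Every layer has at most $w$ nodes, and the network has $2^{O(w)}$ nodes. Since $d\ge(1-\kappa/2)w-O(1)$, we get $PM\ge2^{(1-\kappa)w}$ for large $w$.

For part 2, use $\kappa=1$, $d=\lfloor(\log L)/C_0\rfloor$, and $g=\lfloor w/(4d)\rfloor\ge1$. There are at most $L$ layers. For large $L$, each has at most $4gd\le w$ nodes. Since $g\ge w/(8d)$, we get $PM=\Omega(w2^d/d^2)$, which exceeds $wL^{1/(2C_0)}$ for large $L$. □

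**Corollary 5.5.** *For every constant $\alpha\ge1$, both bounds of Theorem 5.1 hold for errorless scans that estimate each $\psi(s)$ within a factor $\alpha$. The constants depend on $\alpha$ in place of $\gamma$.*

*Proof.* Apply Proposition 5.4 with $R=1$ and with $\gamma$ so small that $\alpha^2\gamma<1/k-\gamma$. For $s\ne o_1$, the two observations above have $\psi(s)\le\gamma n$ and $\psi(s)\ge(1/k-\gamma)n$. No number is within a factor $\alpha$ of both. Choose $d$ and $g$ as before. □

In particular, for fixed $\varepsilon<1$, no scan below these costs can provide the $(\varepsilon,\delta)$-guarantee of [16] with $\delta=0$.

**Discussion.** Proposition 5.4 also shows that the whole region in Proposition 3.1 is needed, and not only its diameter. Fix a rational probability vector $\bar x$, and let each $s$ own $R\bar x(s)$ payout lanes. If each lane's own edge is ordered first, recursion (1) gives $x/n$ within $\gamma$ of $\bar x$. By rounding convex coefficients, the points $\frac1R\sum_iy_{U_i}$ come within $O_k(1/R)$ of every point of $\sum_s\bar x(s)K_s$. A small scan therefore returns one answer on campaigns whose true share vectors approximately fill this region.

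## 6 RELATED WORK

The closest work is that of Zhu et al. [16], from which we take the problem, the posterior, the first-live-edge distribution, and the form of recursion (1). They prove no lower bound for ICA. Shen, Gilad, and Roy [14] study Shapley attribution before a campaign is observed. They prove #P-hardness for two or more propagation steps and give randomized approximations. Their hardness result concerns exact values and does not constrain constant-error estimation. Feng and Guo [8] give a randomized approximation scheme for the related problem of two-terminal reliability in acyclic graphs.

Among deterministic methods, Nakamura and Nishino [12] compute influence spread exactly in linear time on graphs of bounded pathwidth. Proposition 4.2(1) is a simple dynamic program of this kind. Požar and Krész [13] survey and benchmark analytical IC approximations, including higher-order message passing. The other parts of Proposition 4.2 adapt reverse reachable sets [3], permutation sampling for Shapley values [4, 6], and minimum-rank labels [7].

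Our lower bound builds on classical tools. The exchange of blocks with equal transcripts is the crossing-sequence method of Hennie [9]. Alon, Matias, and Szegedy [1] use equality and codes to prove deterministic streaming bounds, and Chakrabarti and Kale [5] develop multi-party fooling sets for multi-pass estimation of stream statistics. Amplification by contact networks is due to Moore and Shannon [11] and was developed by Valiant [15] and Boppana [2]. What we add is their combination in a cascade of logarithmic width, together with the matching estimator (2). We are not aware of an earlier memory lower bound or deterministic accuracy threshold for influence attribution.

## 7 CONCLUSION

For a fixed number of influencers, the LT recursion of Zhu et al. extends to the IC model with worst-case error $\frac12\sqrt{1-1/k}$. No errorless scan improves this by a constant unless its passes times memory reach, in the worst case, essentially the cost of tracking all $2^w$ subsets of a round. Two questions remain open. The first is the exact exponent of $L$ for wide logs, which our bounds place between a small positive constant and 2. The second is whether the same threshold binds randomized scans that must return one canonical allocation with high probability.
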